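\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\msf}{\mathsf{F}}
\newcommand{\msh}{\mathsf{H}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\SD}{\mathbf{S\Delta}}
\newcommand{\unif}{\boldsymbol{\sigma}}
\newcommand{\proj}{\theta^{\star}_{\sharp}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{An Elementary Proof that Slicing Preserves Weak Convergence}
\author{Claude}
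\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sliced divergence compares two probability measures on $\Rd$ by averaging a base divergence over their one-dimensional projections. Nadjahi et al.\ proved that if convergence under the base divergence implies weak convergence, then so does convergence under the sliced one, and that the converse property is also inherited when the base divergence is bounded. We give a half-page proof of this theorem under the same assumptions. It rests on one explicit formula, which approximates the indicator of a closed set by the exponential of minus a finite sum of Gaussian functions. It needs no mollification, Fourier inversion, tightness or density theorem. Since compactness plays no role, the argument also applies to Gaussian slicing on Hilbert spaces.
\end{abstract}

\section{Introduction}

Sliced divergences, such as the Sliced-Wasserstein and Sliced-Cram\'er distances, serve as loss functions in generative modeling because they only involve computations on the real line. A basic requirement on such a loss is that driving it to zero should force the model to converge weakly to its target. This was established for the Sliced-Wasserstein distance in \cite{nadjahi19,bayraktar}. Nadjahi et al.\ \cite[Theorem 1]{nadjahi20} then showed that the property passes from \emph{any} base divergence to its sliced version. That theorem, their main topological result, is the subject of this paper.

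After extracting a subsequence, one knows that the projections converge weakly in almost every direction. The difficulty is to return to $\Rd$, which amounts to an almost-everywhere form of the Cram\'er--Wold theorem \cite{cramerwold}. In \cite{nadjahi20}, following \cite{nadjahi19}, this is done by mollifying compactly supported test functions and passing to Fourier transforms. Shorter arguments result from adapting proofs of L\'evy's continuity theorem, based on Parseval's identity \cite[Theorem 18.1]{stroock} or on Gaussian convolution and Scheff\'e's lemma \cite{dobler}. One can also obtain tightness from $d$ independent directions and then identify the limit points, a scheme recently used in \cite{cholaquidis}. Each of these routes is indirect: it handles smooth functions, smoothed measures or limit points, and relies on further theorems to conclude (Table~\ref{tab:routes}).

We instead write down test functions that give the result directly. A Gaussian function is an average of functions of one projection, so its integrals converge. Products of Gaussian functions are Gaussian, so the integrals of $\rme^{-h}$ also converge when $h$ is a finite sum of them. Choosing $h$ small on a closed set and large elsewhere finishes the proof.

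Several ingredients are borrowed. The subsequence extraction and the proof of the easy converse are those of \cite{nadjahi20}, and the Gaussian identity \eqref{eq:gauss} is also used in \cite{nadjahi20,dobler}. The principle that a multiplicative class of bounded functions generating the topology determines weak convergence goes back to Le Cam \cite{lecam}; see also \cite{blount,lohr}. It is usually derived from the Stone--Weierstrass theorem. Approximating indicators by means of high powers is an idea familiar from elementary proofs of the latter \cite{brosowski}. Our contribution is formula \eqref{eq:h}, which we have not seen used for this purpose, and which makes all these general results unnecessary.

\section{Preliminaries and Technical Background}\label{sec:background}

\textbf{Notations.} $\calP(\Rd)$ is the set of Borel probability measures on $\Rd$, and $\mu(f)=\int f\,\rmd\mu$. A sequence $(\mu_k)$ \emph{converges weakly} to $\mu$ if $\mu_k(f)\to\mu(f)$ for every bounded continuous $f$. It \emph{converges under} a divergence $\mathbf{D}$ if $\mathbf{D}(\mu_k,\mu)\to0$. We write $\unif$ for the uniform distribution on the unit sphere $\Sd$, and $\proj\mu$ for the image of $\mu$ under $\theta^\star:x\mapsto\ps{\theta}{x}$.

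Besides Fubini's theorem and the convergence theorems for integrals, we only use the standard facts recalled below.

\medskip\noindent
\textbf{Gaussian functions.} These are the functions $x\mapsto c\,\rme^{-t\|x-a\|^2}$ with $c,t>0$ and $a\in\Rd$. By completing the square, a product of two Gaussian functions is a Gaussian function. If $Z$ is a standard normal vector in $\Rd$, then $Z/\|Z\|$ has law $\unif$, and
\begin{equation}\label{eq:gauss}
  \rme^{-t\|x-a\|^2}=\E\cos\big(\sqrt{2t}\,\ps{Z}{x-a}\big)\;.
\end{equation}
This is the scalar formula $\E\cos(sN)=\rme^{-s^2/2}$ for $N\sim\mathcal{N}(0,1)$, both sides of which solve $u'(s)=-su(s)$ with $u(0)=1$.

\medskip\noindent
\textbf{Closed sets.} The sequence $(\mu_k)$ converges weakly to $\mu$ as soon as
\begin{equation}\label{eq:closed}
  \limsup_{k\to\infty}\mu_k(\msf)\le\mu(\msf)\qquad\text{for every closed set }\msf\;.
\end{equation}
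To check this part of the portmanteau theorem, it suffices to consider a continuous $f$ with values in $[0,1]$. The reverse Fatou lemma applied to $\mu_k(f)=\int_0^1\mu_k(\{f\ge s\})\,\rmd s$ gives $\limsup_k\mu_k(f)\le\mu(f)$, and the same holds for $1-f$.

\section{Sliced Probability Divergences}\label{sec:sliced}

This section states the theorem and presents the construction behind it. Complete proofs are in the appendix.

Let $\bD:\calP(\R)\times\calP(\R)\to[0,\infty]$ be a base divergence and $p\in[1,\infty)$. For $\mu,\nu\in\calP(\Rd)$, the sliced divergence $\SD_p$ is given by
\begin{equation}\label{eq:spd}
  \SD_p^p(\mu,\nu)=\int_{\Sd}\bD^p(\proj\mu,\proj\nu)\,\rmd\unif(\theta)\;.
\end{equation}
As in \cite{nadjahi20}, the integrand is assumed measurable. We require neither symmetry nor the triangle inequality of $\bD$, and put no condition on moments or supports.

\medskip\noindent
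\textbf{Topological properties.} The following is \cite[Theorem 1]{nadjahi20}.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $p\in[1,\infty)$, and let $(\mu_k)$ and $\mu$ be in $\calP(\Rd)$.
\begin{enumerate}[label=(\roman*),nosep]
\item Assume that, in $\calP(\R)$, convergence under $\bD$ implies weak convergence. If $\SD_p(\mu_k,\mu)\to0$, then $(\mu_k)$ converges weakly to $\mu$.
\item Assume that $\bD$ is bounded and that, in $\calP(\R)$, weak convergence implies convergence under $\bD$. If $(\mu_k)$ converges weakly to $\mu$, then $\SD_p(\mu_k,\mu)\to0$.
\end{enumerate}
\end{theorem}

Part (ii) follows from bounded convergence. For part (i), we verify \eqref{eq:closed}. The complement of a closed set $\msf$ is the union of a sequence of open balls, with centers $a_i$ and radii $r_i\ge0$. Define
\begin{equation}\label{eq:h}
  h_n(x)=\frac1{n^2}\sum_{i=1}^n\rme^{\,n(r_i^2-\|x-a_i\|^2)}\;.
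\end{equation}
This finite sum of Gaussian functions is at most $1/n$ on $\msf$ and tends to infinity off $\msf$. Hence $\rme^{1/n-h_n}$ lies above $\ind_\msf$ and converges to it pointwise. The inequality holds on the whole space, so there is no need to control the tails of $\mu_k$. The limit in $n$ is taken only under the fixed measure $\mu$, so pointwise convergence is enough.

Table~\ref{tab:routes} compares this argument with the earlier ones. In particular, the Cram\'er--Wold theorem is a by-product of our proof, which deduces weak convergence from the convergence of almost all projections alone.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{0.64\textwidth}@{}}
\toprule
Route & Ingredients beyond basic integration theory\\
\midrule
Mollification \cite{nadjahi19,nadjahi20} & Identity \eqref{eq:gauss}; Fourier representation of mollified functions; uniform convergence of mollifications; sufficiency of compactly supported test functions\\[2pt]
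Parseval \cite{stroock} & Decay and inversion of Fourier transforms of Schwartz functions; sufficiency of Schwartz test functions\\[2pt]
Convolution \cite{dobler} & Identity \eqref{eq:gauss}; densities of the smoothed measures; Scheff\'e's lemma; a double-limit theorem derived from the portmanteau theorem\\[2pt]
Compactness & Tightness; Prokhorov's theorem; uniqueness theorem for characteristic functions\\[2pt]
This paper & Identity \eqref{eq:gauss}; criterion \eqref{eq:closed}; the exponential series\\
\bottomrule
\end{tabular}
\caption{Ways to pass from almost all projections to weak convergence in $\calP(\Rd)$.}
\label{tab:routes}
\end{table}

\section{Applications}\label{sec:applications}

We give two illustrations, neither of which is needed for Theorem~\ref{thm:main}. The first concerns the Cram\'er distance $\mathbf{C}_p$, that is, the $\mathrm{L}^p(\R)$ distance between cumulative distribution functions. We recover the following statement of \cite{nadjahi20} about its sliced version $\mathbf{SC}_p$.

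\begin{corollary}\label{cor:cramer}
Let $p\in[1,\infty)$. Convergence under $\mathbf{SC}_p$ implies weak convergence in $\calP(\Rd)$.
\end{corollary}

The second uses the fact that our proof involves neither compact sets nor the Lebesgue measure on $\Rd$. Let $\msh\ne\{0\}$ be a separable real Hilbert space, and $Z$ a centered Gaussian vector in $\msh$ such that $\|x\|_Z^2=\E\ps{Z}{x}^2$ is positive for $x\neq0$. Define $\SD_p$ by \eqref{eq:spd}, where $\unif$ is now the law of $Z/\|Z\|$ on the unit sphere of $\msh$.

\begin{proposition}\label{prop:hilbert}
Let $\bD$ be as in Theorem~\ref{thm:main}(i), and let $(\mu_k)$ and $\mu$ be Borel probability measures on $\msh$ with $\SD_p(\mu_k,\mu)\to0$. Then $\mu_k(f)\to\mu(f)$ for every bounded $f$ that is continuous for $\|\cdot\|_Z$.
\end{proposition}

Related results for the Sliced-Wasserstein distance in infinite dimension \cite{han,wang} concern other modes of convergence, and assume uniform moment or tail bounds on $(\mu_k)$. The norm $\|\cdot\|_Z$ cannot be replaced by that of $\msh$, as a variant of the examples in these works shows. If $(e_k)$ is an orthonormal sequence and $\bD$ is the Wasserstein distance of order $1$, then $\SD_1(\delta_{e_k},\delta_0)=\int|\ps{\theta}{e_k}|\,\rmd\unif(\theta)\to0$, although $\|e_k\|=1$.

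\section{Conclusion}

Slicing preserves weak convergence because Gaussian functions are averages of functions of one projection, are stable under products, and can be concentrated on any ball. Formula \eqref{eq:h} turns these three facts into a complete proof. The argument is qualitative, like the theorem itself. The quantitative bounds of \cite{nadjahi20}, on integral probability metrics and sample complexity, are separate results that we have not revisited.

\appendix

\section{Postponed proofs for Section~\ref{sec:sliced}}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) Fix a closed set $\msf$; we prove \eqref{eq:closed}. By passing to a subsequence, we may assume that $\mu_k(\msf)$ tends to the upper limit in \eqref{eq:closed} and that $\sum_k\SD_p^p(\mu_k,\mu)<\infty$. Then $\sum_k\bD^p(\proj\mu_k,\proj\mu)$ has a finite $\unif$-integral, so its terms tend to zero almost everywhere. By the assumption on $\bD$,
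\begin{equation}\label{eq:ae}
  \proj\mu_k\to\proj\mu\ \text{ weakly, for $\unif$-almost every }\theta\;.
\end{equation}

Let $\calA$ be the set of bounded continuous $f$ such that $\mu_k(f)\to\mu(f)$. It is a vector space, contains the constants, and is closed under uniform limits. The cosine in \eqref{eq:gauss} is a bounded continuous function of $\ps{Z/\|Z\|}{x}$, so by \eqref{eq:ae} it almost surely belongs to $\calA$. Taking expectations, by Fubini's theorem and bounded convergence, shows that $\calA$ contains every Gaussian function.

Write the complement of $\msf$ as $\bigcup_{i\ge1}\{x:\|x-a_i\|<r_i\}$ with $r_i\ge0$, and set
\[
  h_n(x)=\frac1{n^2}\sum_{i=1}^n\rme^{\,n(r_i^2-\|x-a_i\|^2)}\;.
\]
Each power $h_n^j$, $j\ge1$, is a finite sum of Gaussian functions. Since $h_n$ is bounded, the series $\rme^{-h_n}=\sum_{j\ge0}(-h_n)^j/j!$ converges uniformly, so $\rme^{-h_n}\in\calA$.

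If $x\in\msf$, no exponent in the sum is positive, so $0\le h_n(x)\le1/n$. If $x\notin\msf$, then $\eta=r_i^2-\|x-a_i\|^2>0$ for some $i$, so $h_n(x)\ge\rme^{n\eta}/n^2$ for $n\geq i$, and $h_n(x)\to\infty$. Thus $\ind_\msf\le\rme^{1/n}\rme^{-h_n}$, and $\rme^{-h_n}\to\ind_\msf$ pointwise. By bounded convergence,
\[
  \limsup_{k\to\infty}\mu_k(\msf)
  \le\rme^{1/n}\lim_{k\to\infty}\mu_k(\rme^{-h_n})
  =\rme^{1/n}\mu(\rme^{-h_n})
  \xrightarrow[n\to\infty]{}\mu(\msf)\;.
\]

(ii) If $f$ is bounded and continuous on $\R$, so is $f\circ\theta^\star$ on $\Rd$. Hence, for every $\theta$, $\proj\mu_k\to\proj\mu$ weakly, and so $\bD(\proj\mu_k,\proj\mu)\to0$. Bounded convergence in \eqref{eq:spd} gives $\SD_p(\mu_k,\mu)\to0$.
\end{proof}

\section{Postponed proofs for Section~\ref{sec:applications}}

\subsection{Proof of Corollary~\ref{cor:cramer}}

The argument in \cite{nadjahi20} uses the inequality $\mathbf{C}_1\le\mathbf{C}_p$, which fails for the pair $\delta_0,\delta_2$ when $p>1$. We therefore check the assumption of Theorem~\ref{thm:main}(i) directly.

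\begin{proof}
Let $G_k,G$ be distribution functions with $\int_\R|G_k-G|^p\to0$, let $t$ be a continuity point of $G$, and let $\varepsilon>0$. Choose $\eta>0$ such that $|G-G(t)|\le\varepsilon$ on $[t-\eta,t+\eta]$. If $|G_k(t)-G(t)|>2\varepsilon$, the monotonicity of $G_k$ gives $|G_k-G|>\varepsilon$ on $[t,t+\eta]$ or on $[t-\eta,t]$, so that $\int_\R|G_k-G|^p\ge\eta\varepsilon^p$. This happens for finitely many $k$ only. Hence $G_k\to G$ at every continuity point of $G$, which is weak convergence on $\R$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hilbert}}

\begin{proof}
The norm $\|\cdot\|_Z$ comes from an inner product. It is at most a constant times $\|\cdot\|$, because the covariance operator of $Z$ is bounded. Therefore $(\msh,\|\cdot\|_Z)$ is separable, and its open sets are Borel subsets of $\msh$ and countable unions of $\|\cdot\|_Z$-balls. Define Gaussian functions using $\|\cdot\|_Z$. They are stable under products, and \eqref{eq:gauss} holds because $\ps{Z}{x-a}\sim\mathcal{N}(0,\|x-a\|_Z^2)$. The proofs of criterion \eqref{eq:closed} and of Theorem~\ref{thm:main}(i) now apply word for word, with balls, closed sets and continuity understood for $\|\cdot\|_Z$.
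\end{proof}

\end{document}
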